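# When global curvature removes the condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-based optimization (SymO) preconditions the gradient by the inverse square root of a gradient covariance, averaged over the symmetries of the network. The square root was motivated by a continuous-time calculation for an isotropic ensemble on a quadratic loss. We analyze a single model, in discrete time, on nonlinear losses. For Tanh networks of any fixed depth learning a regular teacher, SymO with projection onto a ball reaches population loss $\varepsilon$ in $\mathrm{polylog}(1/\varepsilon)$ steps, whatever the condition number $\kappa$ of the inputs. This requires inputs that are symmetric along their principal axes, such as Gaussians, and a start within a $\kappa$-independent distance of the teacher in whitened coordinates. The result follows from a general bound of order $1+\sigma\sqrt\kappa$, up to logarithmic and dimension factors, where $\sigma$ vanishes under that symmetry. The term $\sigma\sqrt\kappa$ is necessary for the schedule we analyze. For wide, randomly initialized layers whose whitened loss is strongly convex, with $\sigma=0$, the bound becomes global and dimension-free. For wide least squares, after a large first step and without projection, the preconditioner converges to a multiple of the exact Hessian.

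## 1. Introduction

Second-order methods aim to make training insensitive to the conditioning of the problem. Newton's method achieves this through invariance under linear changes of coordinates. Several practical optimizers instead use an inverse root of accumulated gradient outer products (Duchi et al., 2011; Gupta et al., 2018). They lack this invariance, and their general guarantees are polynomial in the inverse accuracy (Xie et al., 2025; Kovalev, 2025).

Bernacchia (2025) showed that the *global* curvature, the gradient covariance over an ensemble of models, is determined by a small surrogate matrix. The resulting optimizer, SymO, estimates this matrix from one model. It converged quickly on a Tanh teacher-student problem whose Gaussian inputs had condition number $10^5$. The supporting calculation concerns a quadratic loss with Hessian $H$. For an isotropic ensemble, the gradient covariance is proportional to $H^2$, so its square root cancels $H$.

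That calculation does not explain the experiment. A single model is not an isotropic ensemble, discrete updates can be unstable, and the Hessian of a nonlinear network does not have the structure of the preconditioner. Does the cancellation survive? We show that being spectrally close to a structured matrix is not enough for the Hessian. What suffices is a bound on the gradient, which follows from a second symmetry, that of the *data*. Related work is discussed in Appendix A.

Our contributions are as follows.

- For losses that are regular near a minimizer after whitening, projected SymO started in that region needs $\tilde O(1+\sigma\sqrt\kappa)$ steps, up to a polynomial in the dimension and the regularity constant. The dependence on $\sigma\sqrt\kappa$ is tight for our schedule.
- For deep Tanh networks near a regular teacher, $\sigma=0$ for sign-symmetric inputs, and $\sigma=O(N^{-1/2})$ for $N$ samples of such inputs.
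- For a wide, randomly initialized layer with a strongly convex whitened loss and $\sigma=0$, projected SymO needs $O(\log^4(1/\varepsilon))$ steps, independently of dimension. This covers a layer of logistic units.
- For least squares with at least as many outputs as inputs, a large first step makes a full-rank error nearly isotropic. Unprojected SymO then converges linearly and recovers the Hessian, at rates independent of dimension and conditioning.

## 2. Background

Section 2.1 writes the parameters in the coordinates of the surrogate matrix. Section 2.2 defines the update, and Section 2.3 states our conditions on the loss.

### 2.1. Surrogate coordinates

We arrange the $p$ parameters in a block-diagonal matrix $\theta$ with rectangular blocks and $d\le p$ rows in total. A $d\times d$ matrix is *invariant* if it is block-diagonal for the same partition of the rows. It acts on $\theta$ by left multiplication.

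Consider a Tanh Multi-Layer Perceptron (MLP) without biases, with weights $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ for $\ell=1,\dots,L$. The structure found by Bernacchia (2025) corresponds to the following blocks.

- If $L=2$, there is one block, $[W_1,\,W_2^T]^T/\sqrt{d_1}$.
- If $L\ge3$, the blocks are $W_1^T/\sqrt{d_1}$, the rows $\mathrm{Vec}(W_\ell)^T/\sqrt{d_\ell d_{\ell-1}}$ for $1<\ell<L$, and $W_L/\sqrt{d_{L-1}}$.

Other partitions give one-sided Shampoo and full-matrix RMSProp.

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $\|X\|$ for the Frobenius norm, and $\|X\|_M^2=\langle X,MX\rangle$.

### 2.2. The second-order update

Let $G_t=\nabla\mathcal L(\theta_t)$ and let $\Omega$ be closed and convex. Starting from $\theta_1\in\Omega$ and $\Lambda_0=\tau^2I$, the update is

$$\Lambda_t=\beta\Lambda_{t-1}+G_tG_t^T,\qquad P_t=\Lambda_t^{1/2}/\alpha_t,\tag{1}$$

$$\theta_{t+1}=\arg\min_{\theta\in\Omega}\ \langle G_t,\theta\rangle+\tfrac12\|\theta-\theta_t\|_{P_t}^2.\tag{2}$$

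With $\tau=0$ and no constraint this is SymO, with its scalar normalization and bias correction absorbed into $\alpha_t$. The projection is that of AdaGrad (Duchi et al., 2011). Except in Section 3.4, we fix a horizon $T$ and use

$$\beta=e^{-1/T},\qquad \alpha_t=\alpha\beta^t.\tag{3}$$

### 2.3. Conditions on the loss

Let $\mathcal L$ be twice continuously differentiable, with $\nabla\mathcal L(\theta^*)=0$ and $\mathcal H=\nabla^2\mathcal L(\theta^*)$. Let $\mathcal N$ be a convex set containing $\theta^*$.

**Assumption 2.1.** There are $K\ge2$, $\sigma\in[0,K]$ and an invariant matrix $0\prec H\preceq I$ such that, for all $\theta\in\mathcal N$, with $X=\theta-\theta^*$ and $G=\nabla\mathcal L(\theta)$,

$$K^{-1}H\preceq\nabla^2\mathcal L(\theta)\preceq KH,\tag{4}$$

$$\|G-\mathcal HX\|_{H^{-1}}\le K\|X\|_H^2,\tag{5}$$

$$GG^T\preceq K^2H^2+\sigma^2\|X\|_H^2\,H.\tag{6}$$

The optimizer is not given $H$. We set $\kappa=\|H^{-1}\|_{\rm op}$ and $\kappa_\varepsilon=\min\{\kappa,1/\varepsilon\}$.

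Conditions (4) and (5) say that the problem is well conditioned and smooth after whitening by $H$. The Hessian itself need not be invariant. Condition (4) already implies (6) with $\sigma=K$, so (6) only defines the parameter $\sigma$. The case $\sigma=0$ means that $\|H^{-1}G\|_{\rm op}\le K$.

## 3. Results

### 3.1. General losses

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Let $\Omega$ be a Euclidean ball of diameter at most $K$ that contains the ball of radius $1/K$ around $\theta^*$. Let Assumption 2.1 hold on*

$$\mathcal N=\{\theta\in\Omega:\|\theta-\theta^*\|_H\le r\},\qquad 1/K\le r\le\infty,$$

*and let $\|\theta_1-\theta^*\|_H\le r/(4K)$. Take $\tau=\varepsilon\in(0,1/3]$ and set $Q=Kp\log(T/\varepsilon)$. If*

$$\alpha\le Q^{-c_0}\qquad\text{and}\qquad T\ge Q^{c_0}\alpha^{-2}\left(1+\sigma\sqrt{\kappa_\varepsilon}\right),\tag{7}$$

*then the iterates (1)–(3) satisfy $\min_{t\le T}\|\theta_t-\theta^*\|_H^2\le\varepsilon$.*

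The proof is in Appendix B. The best iterate has excess loss at most $K\varepsilon/2$. Conditions (7) can be met with

$$T=\big(Kp\log(1/\varepsilon)\big)^{O(1)}\left(1+\sigma\sqrt{\kappa_\varepsilon}\right).$$

When $r=\infty$, the initial point is arbitrary in $\Omega$.

The upper bound on the preconditioner is easy, since for $\sigma=0$ the matrix $\Lambda_t$ is at most of order $TH^2+\tau^2I$. The difficulty is that no matching lower bound is available. The update can be strongly unstable in directions that the gradients have not yet visited. We find a long interval in which the preconditioner barely changes and no direction is marginally stable. On that interval, an indefinite quadratic form forces the error to become small.

The second term in the bound cannot be removed.

**Theorem 3.2.** *There is an absolute constant $c_1>0$ with the following property. For every $\sigma\in(0,1]$ and $\kappa\ge1$, there are a quadratic loss with $p=2$, a ball and an initial point as in Theorem 3.1, with $K=20$ and $r=\infty$, such that the iterates (1)–(3) satisfy*

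$$\min_{t\le T}\|\theta_t-\theta^*\|_H^2\ge\frac1{2\kappa}$$

*whenever $\alpha\le1$, $\tau\le1/\kappa$ and $T\sqrt{\log(2T)}\le c_1\sigma\sqrt\kappa$.*

The proof is in Appendix C. In this example an excellent invariant preconditioner exists, but the square root does not find it.

### 3.2. Tanh networks

Let $f_\theta$ be a Tanh MLP without biases, with $L\ge2$ and a linear output layer. Let

$$\mathcal L(\theta)=\tfrac12\,\mathbb E\|f_\theta(x)-f_{\theta^*}(x)\|^2,\qquad x=Sz,\qquad S=O\operatorname{diag}(s_1,\dots,s_{d_0}).$$

Here $O$ is orthogonal, $0<s_j\le1$, and $z$ has a fixed law with a density and finite moments of all orders. We call the inputs *sign-symmetric* if this law is unchanged when any one coordinate changes sign. Standard Gaussian $z$ gives every centered Gaussian input with covariance $0\prec C\preceq I$.

The *whitened* parameter $\tilde\theta$ is obtained by replacing $W_1$ with $W_1S$. We take $H$ equal to $SS^T$ on the rows that hold $W_1^T$, and to the identity on the others. Then $\|\theta-\theta^*\|_H=\|\tilde\theta-\tilde\theta^*\|$.

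A parameter is *regular* if every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons of a hidden layer have the same incoming weights up to sign.

**Theorem 3.3.** *Fix the architecture, the law of $z$, a radius $R\ge1$ and a compact set $\Xi$ of regular parameters. There is a constant $K$, depending only on these, with the following property. For every $S$, and every teacher with $\|\theta^*\|\le R$ and $\tilde\theta^*\in\Xi$, the hypotheses of Theorem 3.1 on $\Omega$ and $\mathcal L$ hold with $\Omega=\{\|\theta\|\le2R\}$, $r=1/K$, and*

1. *$\sigma=K$ for arbitrary inputs;*
2. *$\sigma=0$ for sign-symmetric inputs;*
3. *$\sigma=K/(\delta\sqrt N)$, with probability at least $1-\delta$, for the empirical loss on $N\ge(K/\delta)^2$ independent sign-symmetric inputs.*

The proof is in Appendix D. Together with Theorem 3.1, it gives our main conclusion.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $\theta_1\in\Omega$ satisfy $\|\tilde\theta_1-\tilde\theta^*\|\le1/(4K^2)$. With hyperparameters satisfying (7), projected SymO reaches loss $\varepsilon$ within the following numbers of steps. The constants do not depend on $S$.*

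| Inputs | Steps |
|---|---|
| Sign-symmetric | $\log^{O(1)}(1/\varepsilon)$ |
| $N$ sign-symmetric samples, as in case 3 with fixed $\delta$ | $\big(1+\sqrt{\kappa_\varepsilon/N}\big)\log^{O(1)}(1/\varepsilon)$ |
| Arbitrary | $\sqrt{\kappa_\varepsilon}\,\log^{O(1)}(1/\varepsilon)$ |

The hypotheses place no bound on $\kappa$, since regularity allows even a first layer of rank one. The initial condition constrains $W_1$ only through its preactivations. Along directions of small input variance, the initial weights may therefore be wrong by an amount of order $R$.

### 3.3. Wide layers

In a wide layer, the randomly initialized neurons play the role of the ensemble. One gradient then gives a lower bound on the preconditioner, and the dependence on dimension disappears.

**Theorem 3.5.** *Let $\theta$ be one $d\times n$ block. Let $\Omega\ni\theta^*$ be compact and convex, with $\|\theta-\theta^*\|_{\rm op}\le K$ on $\Omega$. Assume (4), and (6) with $\sigma=0$, on $\Omega$. Let $\theta_1$ have independent Gaussian entries with arbitrary means and common variance at least $1/(K^2n)$. For $\varepsilon\in(0,1/3]$, set*

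$$\tau=\varepsilon/K,\qquad J=\lceil\log_2(2K/\tau)\rceil,\qquad \alpha=1/(30K^3J).$$

*Suppose that $n\ge2d\log(6K^2/\varepsilon)$ and $T\ge\big(360K^5J\log(K^3/\varepsilon)\big)^2$. Then, with probability at least $\Pr(\theta_1\in\Omega)-e^{-n/2}$, the iterates (1)–(3) satisfy*

$$\mathcal L(\theta_{T+1})-\mathcal L(\theta^*)\le\varepsilon d.$$

The factor $d$ is the natural scale of the loss, since the initial excess loss is at most $K^3d/2$.

**Corollary 3.6.** *Consider $n\ge d$ logistic units with weights $w_i\in\mathbb R^d$ and centered Gaussian inputs of any covariance $0\prec C\preceq I$. Set*

$$\theta=\sqrt{d/n}\,[w_1,\dots,w_n],\qquad \Omega=\{\|\theta\|_{\rm op}\le3,\ \max_i\|w_i\|\le3\}.$$

*Let the labels come from a teacher in $\Omega$, and draw the initial weights independently from $N(0,I/d)$. If $n$ exceeds a sufficiently large absolute multiple of $d\log(1/\varepsilon)$, projected SymO reaches average excess population cross-entropy $\varepsilon$ in $O(\log^4(1/\varepsilon))$ steps. The implied constant is absolute, and the probability of failure is at most $2e^{-n/2}+ne^{-2d}$.*

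Both proofs are in Appendix E.

### 3.4. Recovering the Hessian without projection

Finally, we show that a single model can create the isotropic ensemble by itself.

**Theorem 3.7.** *Let $\theta$ be one $d\times n$ block with $n\ge d$, and let $\mathcal L=\frac12\|\theta-\theta^*\|_H^2$ for any $H\succ0$. Run (1)–(2) with $\tau=0$ and no constraint. Choose $q\in(0,1)$ and $\beta$ such that*

$$\frac{1-q}{1+3q}<\gamma:=\frac\beta{q^2}<1,\tag{8}$$

*and use the learning rates*

$$\alpha_1=a,\qquad \alpha_t=(1+q)\,a\,q^{t-2}\sqrt{\frac{1-\gamma^{t-1}}{1-\gamma}}\quad(t\ge2).$$

*There are $c_2\ge1$ and $\varrho<1$, depending only on $q$ and $\beta$, with the following property. If $\theta_1-\theta^*$ has rank $d$ and $a\ge c_2\|\theta_1-\theta^*\|$, then for all $t\ge2$,*

$$\|\theta_t-\theta^*\|_{\rm op}\le2a\,q^{t-2},\qquad \big\|(1+q)H^{-1}P_t-I\big\|\le\varrho^{\,t}.$$

The proof is in Appendix F. For example, $q=1/2$ and $\beta=1/8$ halve the error bound at every step, for every Hessian and every dimension. The rank condition holds almost surely under Gaussian initialization, and no alignment with the eigenvectors of $H$ is needed.

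## 4. Discussion

The symmetries of the network make the preconditioner cheap. Near a regular teacher, symmetry of the data makes its square root effective at every scale of the input covariance. Sampling breaks this symmetry slightly, and our bound charges $\sqrt{\kappa/N}$ for it.

The results have several limits. The guarantee for deep networks is local in whitened coordinates, concerns the best iterate, and uses projection. Its constant depends on the architecture, and the exponent $c_0$ is not optimized. The lower bound is a quadratic example for schedule (3), and it does not exclude better schedules. We remove the projection only for wide least squares. Removing it for nonlinear losses, and treating teachers whose minimizers are not isolated, remain open here.

## A. Related work

The surrogate matrix, its moving average and the geometric learning rate come from Bernacchia (2025). Artemev et al. (2026) derive the preconditioner from a secant equation along a group orbit. They obtain the square root by approximating the parameter covariance with a multiple of the identity. Theorem 3.7 gives a setting in which the dynamics make the analogous approximation asymptotically exact.

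Structured versions of AdaGrad were analyzed by Xie et al. (2025), An et al. (2025) and Kovalev (2025). On smooth convex problems these analyses give errors of order $1/T$, or about $1/T^2$ with acceleration. They apply more broadly than ours, but they do not give polylogarithmic complexity. Bounded iterates are a standard requirement in this literature, and Kovalev (2026) discusses alternatives. Das et al. (2024) quantify how far diagonal Adam reduces the condition number of quadratics.

The closest condition-free results are those of Ma et al. (2026) for Muon without momentum. They treat matrix factorization and a quadratic problem from in-context learning, by reducing the dynamics to scalar sequences. Our proofs use no such reduction. Natural gradient and K-FAC have guarantees in the kernel regime (Zhang et al., 2019; Karakida & Osawa, 2020), and input-whitened Muon is condition-free on least squares (Sengupta et al., 2026). These methods use Jacobians or input statistics, whereas SymO sees only the gradient of the loss. Lin et al. (2024) restore affine invariance by removing the root.

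Several ideas in the proofs are borrowed. The log-determinant bound is from Hazan et al. (2007), and the telescoping argument for $\sum_t x_t$ is from Duchi et al. (2011). The indefinite form in Appendix B is in the style of Chetaev's instability theorem. Cohen et al. (2025) argued, through a continuous-time model, that adaptive optimizers acquire curvature information by oscillating at the edge of stability. Appendix E uses standard small-ball and net arguments (Vershynin, 2018).

## B. Proof of Theorem 3.1

Exponents written $O(1)$ are absolute and independent of $c_0$. Since $Q\ge2$, they absorb numerical constants. We choose $c_0$ last.

### B.1. Preliminary bounds

Write

$$X_t=\theta_t-\theta^*,\quad x_t=\|X_t\|_H^2,\quad u_t=\|X_t\|_{P_t}^2,\quad U_t=P_t^{-1}G_t,\quad \Delta_t=\theta_{t+1}-\theta_t.$$

Optimality in (2) gives

$$P_t(X_t-X_{t+1})=G_t+\nu_t,\qquad \langle\nu_t,\theta_{t+1}-\theta\rangle\ge0\quad\forall\theta\in\Omega.\tag{9}$$

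Under (3),

$$P_t=\frac{e^{t/(2T)}}{\alpha}A_t^{1/2},\qquad A_t=\tau^2I+\sum_{s\le t}e^{s/T}G_sG_s^T.\tag{10}$$

Let $\delta_t=\log\det A_t-\log\det A_{t-1}$ and $\gamma_t=\delta_t+1/T$. The eigenvalues of $A_{t-1}^{-1}A_t$ are at least one and have product $e^{\delta_t}$. Since the square root is operator monotone,

$$e^{1/(2T)}P_{t-1}\preceq P_t\preceq e^{\gamma_t}P_{t-1}.\tag{11}$$

The same description of the eigenvalues gives

$$\|U_t\|^2\le\alpha^2\operatorname{tr}(I-A_t^{-1}A_{t-1})\le\alpha^2\min\{\delta_t,d\},\tag{12}$$

$$\|P_{t-1}^{-1}G_t\|^2\le\alpha^2\operatorname{tr}(A_{t-1}^{-1}A_t-I)\le2\alpha^2\delta_t\quad\text{if }\delta_t\le1.\tag{13}$$

For two points of $\mathcal N$ with difference $\Delta$ and gradient difference $Z$, condition (4) gives

$$\langle Z,\Delta\rangle\ge\|\Delta\|_H^2/K,\qquad \|Z\|_{H^{-1}}\le K\|\Delta\|_H.\tag{14}$$

In particular $\|G_t\|\le K\sqrt{x_t}\le K^2$ on $\mathcal N$. As long as $t\le T$ and $\theta_1,\dots,\theta_t\in\mathcal N$,

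$$\sum_{s\le t}\delta_s\le D:=d\log(1+3TK^4/\varepsilon^2)\le Q^{O(1)}.\tag{15}$$

### B.2. The iterates remain in $\mathcal N$

We first bound a single step. Let $\Omega$ have center $\theta_c$ and radius $R_0\le K/2$. If $\nu_t\ne0$, then $\theta_{t+1}$ is on the boundary and $\nu_t$ is a positive multiple of $\theta_{t+1}-\theta_c$. Since $\theta_t-U_t=\theta_{t+1}+P_t^{-1}\nu_t$,

$$R_0^2+\|P_t^{-1}\nu_t\|^2\le\|\theta_t-U_t-\theta_c\|^2\le(R_0+\|U_t\|)^2.$$

Using $\|U_t\|\le\alpha\sqrt d\le1$, we obtain in all cases

$$\|\Delta_t\|^2\le6K\alpha\sqrt d.\tag{16}$$

We prove by induction that $\|X_t\|_H\le r/2$ for $t\le T$. Suppose this holds up to some $t<T$. For large $c_0$, (16) gives $\theta_{t+1}\in\mathcal N$. For $s\le t$, (4) and (9) then imply

$$\mathcal L(\theta_{s+1})-\mathcal L(\theta_s)\le-\|\Delta_s\|_{P_s}^2+\tfrac K2\|\Delta_s\|_H^2.$$

The loss can therefore increase only if $\|\Delta_s\|_{P_s}^2\le K\|\Delta_s\|_H^2$.

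Consider such a step, and let $\Delta'$ be the component of $\Delta_s$ in the eigenspaces of $P_s$ with eigenvalues at most $4K^5$. Since $H\preceq I$,

$$\|\Delta_s-\Delta'\|_H\le\frac{\|\Delta_s\|_H}{2K^2},\qquad \|P_s\Delta'\|\le2K^3\|\Delta_s\|_H.$$

With $Z=G_{s+1}-G_s$, (14) yields

$$\frac{\|\Delta_s\|_H^2}{2K}\le\langle Z,\Delta'\rangle\le2K^3\|P_s^{-1}Z\|\,\|\Delta_s\|_H.$$

If $\delta_{s+1}\le1$, then (12) and (13) give $\|\Delta_s\|_H^2\le64K^8\alpha^2(\delta_s+\delta_{s+1})$. At most $D$ steps have $\delta_{s+1}>1$, and for these we use (16). The total increase of the loss is thus at most

$$64K^9\alpha^2D+3K^2\alpha\sqrt d\,D\le r^2/(32K)$$

for large $c_0$. The initial excess loss is also at most $r^2/(32K)$. By (4), $x_{t+1}\le r^2/8$, which completes the induction.

### B.3. An upper bound on the preconditioner

The projection is nonexpansive in the $P_t$ norm. With (14) and (12), this gives

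$$\|X_{t+1}\|_{P_t}^2\le u_t-\frac{2x_t}K+K\sqrt{x_t}\,\|U_t\|\le u_t-\frac{x_t}K+\frac{K^3\delta_t}4.\tag{17}$$

Let $\bar x=\sum_{t\le T}x_t$. We sum (17), using that $P_t$ increases and $\|X_t\|\le K$:

$$\frac{\bar x}K\le K^2\operatorname{tr}P_T+\frac{K^3D}4,\qquad \operatorname{tr}P_T\le\frac2\alpha\sqrt{d\,(d+3K^2\bar x)}.$$

Hence $\bar x\le Q^{O(1)}\alpha^{-2}$.

Since $H\preceq\kappa_\varepsilon(H+\varepsilon I)^2$, condition (6) implies

$$A_T\preceq\rho_0^2(H+\varepsilon I)^2,\qquad \rho_0^2=3K^2T+3\sigma^2\bar x\,\kappa_\varepsilon.$$

Taking square roots gives $P_t\preceq(2\rho_0/\alpha)(H+\varepsilon I)$.

**Suppose from now on that $x_t>\varepsilon$ for all $t\le T$.** With $\rho=4K^2\rho_0/\alpha$, we obtain

$$u_t\le\rho\,x_t,\qquad \rho\le Q^{O(1)}\Big(\frac{\sqrt T}\alpha+\frac{\sigma\sqrt{\kappa_\varepsilon}}{\alpha^2}\Big)\le Q^{O(1)-c_0/2}\,T.\tag{18}$$

The last inequality uses (7). In particular, $1\le\rho\le T$ for large $c_0$.

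### B.4. An interval without marginal directions

Set

$$c=\frac1{20p},\qquad \omega=\frac{c^2}{400},\qquad \delta=\frac\omega{K^8},\qquad \ell=\lceil\rho\,Q^{c'}\rceil,$$

where $c'$ is a sufficiently large absolute constant, chosen before $c_0$.

Let $\lambda_1(t)\ge\dots\ge\lambda_p(t)>0$ be the eigenvalues of $P_t^{-1}\mathcal H$ on parameter space. By (11) and the min-max principle,

$$\lambda_i(t+1)\le e^{-1/(2T)}\lambda_i(t).$$

For each $i$, the times with $|\lambda_i(t)-2|<c$ therefore form an interval with at most $1+3cT$ elements. These $p$ intervals cover at most $T/2$ times. Their complement in $\{1,\dots,T\}$ contains an interval of length at least $T/(4p)$.

Cut this interval into pieces of length $2\ell$. By (18), for large $c_0$ there are at least $(D+1)/\delta$ complete pieces. Since $\sum_t\gamma_t\le D+1$, some piece $\mathcal I=\{t_0,\dots,t_0+2\ell-1\}$ satisfies

$$\sum_{t\in\mathcal I}\gamma_t\le\delta,\qquad |\lambda_i(t)-2|\ge c\quad\text{for all }i\text{ and all }t\in\mathcal I.\tag{19}$$

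On $\mathcal I$, iterating (17) with (11) and (18) gives

$$u_t\le e^\delta\Big(\rho K^2e^{-(t-t_0)/(K\rho)}+\frac{K^3\delta}4\Big).$$

By the choice of $\ell$, we have $u_t\le\frac34K^3\delta$ on the second half of $\mathcal I$. The left side of (17) is nonnegative, so $x_t\le K^4\delta$ there.

Write $|X|^2=\langle X,\mathcal HX\rangle$ and $|Z|_*^2=\langle Z,\mathcal H^{-1}Z\rangle$. Let $R_t=G_t-\mathcal HX_t$. By (4) and (5), on the second half of $\mathcal I$,

$$|R_t|_*^2\le K^3x_t^2\le\omega|X_t|^2.\tag{20}$$

### B.5. An indefinite quadratic form

Fix $t$ in the second half of $\mathcal I$, and drop the index from $P,R,U,\nu$. Define

$$F(X)=\|X\|_P^2-\tfrac12|X|^2,\qquad Y=X_t+X_{t+1}.$$

Taking the inner product of (9) with $Y$ gives

$$F(X_t)-F(X_{t+1})=\tfrac12|Y|^2+\langle R,Y\rangle+\langle\nu,Y\rangle.\tag{21}$$

The projection term has the right sign. Indeed, $Y=2X_{t+1}+U+P^{-1}\nu$. Also $\theta^*-U/2\in\Omega$, because $\|U\|\le\sqrt\delta\le1/K$. Therefore (9) gives

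$$\langle\nu,Y\rangle\ge\|\nu\|_{P^{-1}}^2.\tag{22}$$

Equation (9) can also be written as $(2P-\mathcal H)X_t=PY+R+\nu$. Choose an $\mathcal H$-orthonormal basis $e_i$ with $\langle e_i,Pe_j\rangle=\delta_{ij}/\lambda_i$. Expand $X_t$ and $Y$ in this basis, and set $R_i=\langle R,e_i\rangle$ and $\nu_i=\langle\nu,e_i\rangle$. Then

$$(X_t)_i=\frac{Y_i+\lambda_iR_i+\lambda_i\nu_i}{2-\lambda_i}.$$

By (19), $\max\{1,\lambda_i\}/|2-\lambda_i|\le3/c$. Since $\|\nu\|_{P^{-1}}^2=\sum_i\lambda_i\nu_i^2$, it follows that

$$|X_t|^2\le\frac{27}{c^2}\Big(|Y|^2+|R|_*^2+\|\nu\|_{P^{-1}}^2\Big).\tag{23}$$

We combine (20)–(23) with $\langle R,Y\rangle\ge-\frac14|Y|^2-|R|_*^2$:

$$F(X_t)-F(X_{t+1})\ge\Big(\frac{c^2}{108}-\frac{5\omega}4\Big)|X_t|^2\ge2\omega|X_t|^2.\tag{24}$$

To account for the change of $P_t$, define $E_t=u_t-(\frac12+\omega)|X_t|^2$. If $t+1\in\mathcal I$, then $e^{\gamma_{t+1}}\le1+2\omega$. So (11) gives $F(X_{t+1})\ge e^{-\gamma_{t+1}}E_{t+1}$, and (24) becomes

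$$e^{-\gamma_{t+1}}E_{t+1}\le E_t-\omega|X_t|^2.$$

By (4) and (18), we have $|E_t|\le\rho K|X_t|^2$, $|E_t|\le\rho K^3$ and $|X_t|^2\ge\varepsilon/K$. Let $\hat E_t=E_t\exp(-\sum_{t_0<s\le t}\gamma_s)$. The exponential lies in $[1/2,1]$, so

$$\hat E_{t+1}\le\hat E_t-\chi\big(|\hat E_t|+\varepsilon\big),\qquad \chi=\frac\omega{4\rho K},\qquad |\hat E_t|\le\rho K^3.$$

While $\hat E_t\ge0$, the quantity $\hat E_t+\varepsilon$ shrinks by at least the factor $1-\chi$ at each step. Once $\hat E_t<0$, it stays negative, and $\varepsilon-\hat E_t$ grows by at least the factor $1+\chi$. The recursion can therefore hold for at most

$$2+3\chi^{-1}\log(1+\rho K^3/\varepsilon)\le\rho\,Q^{O(1)}$$

steps. It holds for $\ell-1$ steps, which is a contradiction for large $c'$. $\square$

## C. Proof of Theorem 3.2

Take two scalar blocks $a,b$, and let

$$h=1/\kappa,\qquad s=\sigma\sqrt h/2,\qquad z=a+sb,\qquad \mathcal L=\tfrac12z^2+\tfrac12hb^2.$$

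Let $H=\operatorname{diag}(1,h)$, and let $\Omega$ be the disc of radius 10 around the origin.

The whitened Hessian has determinant one and trace at most $9/4$, which gives (4). Condition (5) is trivial. The gradient is $(z,\,sz+hb)$, and on $\Omega$,

$$z^2\le125,\qquad (sz+hb)^2\le200h^2+\sigma^2\|\theta\|_H^2\,h.$$

This gives (6).

Start at $(a_1,b_1)=(1,-1)$. Put $\xi=h/s=2/(\sigma\sqrt\kappa)$, which is at most $1/10$ for small $c_1$, and put $z_t'=z_t+\xi b_t$. By (10), the unprojected steps in $a$ and $b$ are $-\eta_tz_t/v_t$ and $-\eta_tz_t'/v_t'$. Here $\eta_t\le1$ and

$$v_t^2=\tau^2+\sum_{j\le t}e^{j/T}z_j^2,\qquad v_t'^2=(\tau/s)^2+\sum_{j\le t}e^{j/T}z_j'^2.$$

Both steps have size at most one.

We show by induction that $|z_t|\le2$ and $|a_t-b_t-2|\le1$. These bounds imply $|b_t|\le5$ and $|a_t|\le9/2$, so the projection is inactive.

If $|z_t|>5\xi$, both steps oppose the sign of $z_t$, and $|z_{t+1}|\le\max\{|z_t|,3/2\}$. Otherwise $|z_{t+1}|\le5\xi+3/2\le2$. This proves the first bound.

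For the second, note that $v_t\ge1/2$ and $\tau/s\le\xi$. The triangle inequality gives $|v_t-v_t'|\le9\xi\sqrt T$. Therefore

$$\Big|\frac{z_t}{v_t}-\frac{z_t'}{v_t'}\Big|\le10\xi+18\xi\sqrt T\,\frac{|z_t'|}{v_t'}.$$

Since $v_1'\ge2/5$ and $v_t'^2\le18T$,

$$\sum_{j\le t}(z_j'/v_j')^2\le1+\log(v_t'^2/v_1'^2)=O(\log 2T).$$

By Cauchy–Schwarz, the total change in $a-b$ is $O(\xi T\sqrt{\log2T})$. This is at most one for small $c_1$, which completes the induction.

Finally, $a_t-b_t\ge1$ implies $a_t^2+hb_t^2\ge h/2$. $\square$

## D. Proof of Theorem 3.3

We use Theorem 1.3 of Grohs & Trödler (2026): *at a regular parameter of a Tanh network, the partial derivatives of the network function with respect to the parameters are linearly independent functions of the input.* Their networks have biases. Setting the biases to zero gives our definition of regularity, and the derivatives with respect to the weights remain independent.

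**Arbitrary inputs.** Let $\hat S=\operatorname{diag}(S,I)$, so that $\tilde\theta=\hat S^T\theta$ and $H=\hat S\hat S^T$. Then

$$\mathcal L(\theta)=\tilde{\mathcal L}(\tilde\theta),\qquad G=\hat S\,\nabla\tilde{\mathcal L}(\tilde\theta),\qquad \tilde{\mathcal L}(\vartheta)=\tfrac12\mathbb E\|f_\vartheta(z)-f_{\tilde\theta^*}(z)\|^2.$$

The function $\tilde{\mathcal L}$ depends on $S$ only through $\tilde\theta^*$. It is jointly smooth in $(\vartheta,\tilde\theta^*)$, because $z$ has all moments. Also $\|\tilde\theta\|\le2R$ on $\Omega$.

The Hessian of $\tilde{\mathcal L}$ at $\tilde\theta^*$ is the Gram matrix of the partial derivatives of the network. These are analytic and independent, and $z$ has a density, so the Hessian is positive definite. By compactness, its eigenvalues are bounded above and below uniformly over $\Xi$. The third derivatives are uniformly bounded on the ball of radius $2R$. Taylor's theorem gives (4) and (5) on $\mathcal N$ for large $K$. Condition (4) implies (6) with $\sigma=K$.

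**Sign-symmetric inputs.** The gradient with respect to the first layer is $\mathbb E[g(x)x^T]$, where $g(x)$ is the gradient of the sample loss with respect to the first preactivation. The function $g$ is a sum of products of bounded Lipschitz functions of $x$. Its Lipschitz constant $M$ depends only on the architecture and on $R$.

Let $o_j$ be a column of $O$, and let $x'=x-2\langle o_j,x\rangle o_j$. By symmetry, $x'$ has the same law as $x$. Hence

$$\big\|\mathbb E[g(x)\langle o_j,x\rangle]\big\|=\tfrac12\big\|\mathbb E[(g(x)-g(x'))\langle o_j,x\rangle]\big\|\le M s_j^2\,\mathbb Ez_j^2.$$

The factor $s_j^2$ is the eigenvalue of $SS^T$ along $o_j$. So $\mathbb E[g(x)x^T](SS^T)^{-1}$ is bounded uniformly in $S$. The gradients of the other layers are bounded, and $H$ is the identity on their rows. Therefore $\|H^{-1}G\|_{\rm op}\le K$ for large $K$, which is (6) with $\sigma=0$.

**Samples.** Let $\tilde{\mathcal L}_N$ be the whitened empirical loss. Let $\zeta$ be the $C^3$ norm of $\tilde{\mathcal L}_N-\tilde{\mathcal L}$ on the ball of radius $2R$.

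Every derivative of fixed order of this difference is a mean of $N$ independent centered variables with uniformly bounded variance. Sobolev embedding gives $\mathbb E\zeta\le K_0/\sqrt N$, with $K_0$ independent of $S$ and of the teacher. By Markov's inequality, $\zeta\le K_0/(\delta\sqrt N)$ with probability at least $1-\delta$.

On this event $\zeta\le K_0/K$, so (4) and (5) persist for large $K$. Both gradients vanish at the teacher. The empirical gradient is therefore $G_N=G+\hat SE$ with $\|E\|\le\zeta\|X\|_H$, and

$$G_NG_N^T\preceq2GG^T+2\zeta^2\|X\|_H^2H.$$

Enlarging $K$ proves the third case. $\square$

## E. Proofs of Theorem 3.5 and Corollary 3.6

**A lower bound from one gradient.** Let $s^2/n$ be the variance of the entries, so that $s\ge1/K$, and let $a=1/(10K^2)$. For a unit vector $w\in\mathbb R^d$, consider the event

$$\theta_1\in\Omega,\qquad \|G_1^Tw\|\le a\,w^THw.$$

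Condition on $(I-ww^T)\theta_1$. The vector $y=\theta_1^Tw$ remains Gaussian with covariance $s^2I/n$. If two values $y,y'$ both produce the event, (14) gives

$$\frac{w^THw}K\|y-y'\|^2\le2a\,w^THw\,\|y-y'\|.$$

All such values thus lie in a ball of radius $2aK\le s/5$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Bounding the Gaussian density by its maximum, the event has probability at most $(\sqrt e/5)^n\le e^{-n}$.

Take a union bound over a $\tau/(2K)$-net of the sphere, of size at most $(6K/\tau)^d\le e^{n/2}$. Condition (6) gives $\|G_1\|_{\rm op}\le K$, which lets us pass from the net to the sphere. With the stated probability, $\theta_1\in\Omega$ and

$$\|G_1^Tw\|+\tau\ge a\,w^THw\qquad\text{for all unit }w.$$

Let $B=(\tau^2I+G_1G_1^T)^{1/2}$. Then $w^THw\le(\sqrt2/a)\|w\|\|Bw\|$ for all $w$.

The spectrum of $B$ lies in $[\tau,2K)$. Split it into $J$ dyadic intervals. On each corresponding spectral subspace, $\|w\|\|Bw\|\le2w^TBw$. Decomposing $w=\sum_jw_j$ along these subspaces,

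$$w^THw\le J\sum_jw_j^THw_j\le\frac{3J}a\,w^TBw.$$

By (10), $P_t\succeq B/\alpha\succeq KH$ for all $t$.

**Convergence.** By (6) and (10), $P_t\preceq\rho(H+\tau I)$ for $t\le T$, where $\rho=3K\sqrt T/\alpha$. Let $e_t=\mathcal L(\theta_t)-\mathcal L(\theta^*)$. By (4),

$$\|X_t\|_{P_t}^2\le\rho\,(2Ke_t+\varepsilon dK).$$

Since $P_t\succeq KH$, the quadratic model minimized in (2) lies above the loss on $\Omega$. We compare $\theta_{t+1}$ with $\theta_t-\lambda X_t$, where $\lambda=1/(2K\rho)$. By convexity,

$$e_{t+1}\le(1-\lambda)e_t+\frac{\lambda^2}2\|X_t\|_{P_t}^2\le\Big(1-\frac\lambda2\Big)e_t+\frac{\lambda\varepsilon d}4.$$

Hence

$$e_{T+1}\le\frac{K^3d}2\exp\Big(-\frac{\alpha\sqrt T}{12K^2}\Big)+\frac{\varepsilon d}2\le\varepsilon d.\qquad\square$$

**Logistic units.** Let $\psi(u)=\log(1+e^u)$. We take $\mathcal L$ to be $d$ times the average cross-entropy:

$$\mathcal L=\frac dn\sum_i\mathbb E\big[\psi(w_i^Tx)-\psi'(w_i^{*T}x)\,w_i^Tx\big].$$

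By Gaussian integration by parts, column $i$ of the gradient is $C(a_i\theta_i-a_i^*\theta_i^*)$. Here $\theta_i$ is column $i$ of $\theta$, $a_i=\mathbb E\psi''(w_i^Tx)\in(0,1/4]$, and $a_i^*$ is defined likewise. So $\|C^{-1}G\|_{\rm op}\le3/2$ on $\Omega$.

The Hessian has diagonal blocks $\mathbb E[\psi''(w_i^Tx)xx^T]\preceq C/4$. The variance of $w_i^Tx$ is at most 9. By Cauchy–Schwarz, for any $v$,

$$\mathbb E\big[(v^Tx)^2\,\mathbf 1\{|w_i^Tx|>12\}\big]\le\tfrac12v^TCv.$$

Each block is therefore at least $\psi''(12)C/2$. Theorem 3.5 applies with $H=C$ and an absolute constant $K$. Standard Gaussian norm bounds give $\Pr(\theta_1\notin\Omega)\le e^{-n/2}+ne^{-2d}$. $\square$

## F. Proof of Theorem 3.7

The following lemma makes the analysis uniform in $H$.

**Lemma F.1.** *Let $B$ be a real $d\times d$ matrix with positive eigenvalues. If $BB^T=I+c$ and $\|c\|\le1/2$, then $\|B-I\|\le\|c\|$.*

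*Proof.* Applying $\lambda-1\ge\log\lambda$ to the eigenvalues of $B$ gives

$$\|B-I\|^2=\operatorname{tr}c+2d-2\operatorname{tr}B\le\operatorname{tr}c-\log\det(I+c).$$

The right side is at most $\|c\|^2$, because $u-\log(1+u)\le u^2$ for $|u|\le1/2$. $\square$

Let $X_t=\theta_t-\theta^*$ and $M_t=X_tX_t^T/(a^2q^{2(t-2)})$. For $t\ge2$, define

$$w_t=\frac{1-\gamma}{1-\gamma^{t-1}},\qquad C_t=w_t\sum_{s=1}^t\gamma^{t-s}M_s,\qquad B_t=(1+q)H^{-1}P_t.$$

Since $X_1$ has rank $d$, each $C_t$ is positive definite. The choice of $\alpha_t$ gives $P_t=(HC_tH)^{1/2}/(1+q)$, so $B_tB_t^T=C_t$. As a product of two positive definite matrices, $B_t$ has positive eigenvalues. The dynamics are

$$X_{t+1}=\big(I-(1+q)B_t^{-1}\big)X_t,\qquad C_{t+1}=(1-w_{t+1})C_t+w_{t+1}M_{t+1}.\tag{25}$$

**The first step.** We have $X_2=X_1-aV$, where $V=(G_1G_1^T)^{-1/2}G_1$ satisfies $VV^T=I$. Since $\|X_1\|\le a/c_2$ and $C_2=M_2+\gamma M_1$,

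$$\|M_2-I\|\le3/c_2,\qquad \|C_2-I\|\le4/c_2.$$

**Later steps.** Put $m_t=M_t-I$, $y_t=C_t-I$, $b_t=B_t-I$ and $k=(1+q)/q$. Suppose that $\|m_t\|,\|y_t\|\le1/2$. Lemma F.1 gives $\|b_t\|\le\|y_t\|$, and hence

$$I-(1+q)B_t^{-1}=-q\big(I-kb_t+O(\|y_t\|^2)\big),\qquad b_t+b_t^T=y_t+O(\|y_t\|^2).$$

The remainders are in Frobenius norm, with constants that depend only on $q$. To first order, $M_{t+1}$ depends on $b_t$ only through $b_t+b_t^T$, so $H$ drops out. Equation (25) becomes

$$\begin{pmatrix}m_{t+1}\\y_{t+1}\end{pmatrix}=\begin{pmatrix}1&-k\\w_{t+1}&1-(1+k)w_{t+1}\end{pmatrix}\begin{pmatrix}m_t\\y_t\end{pmatrix}+O\big(\|m_t\|^2+\|y_t\|^2\big).\tag{26}$$

As $t\to\infty$, the $2\times2$ matrix converges to one with determinant $\gamma$ and trace $1+\gamma-k(1-\gamma)$. Its spectral radius is below one exactly when $\gamma<1$ and $k(1-\gamma)<2(1+\gamma)$. This is condition (8).

Choose an inner product on $\mathbb R^2$ in which the limit is a strict contraction. Applied entrywise, it defines a norm on pairs $(m,y)$ that is equivalent to the Frobenius norm, with constants independent of $d$. After a time $t_0$, equation (26) contracts this norm by a fixed factor $\varrho<1$ in a fixed neighborhood of zero. The time, the factor and the neighborhood depend only on $q$ and $\beta$. The first $t_0$ steps enlarge a small perturbation by at most a constant factor.

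For large $c_2$, we conclude that $\|m_t\|+\|y_t\|\le\varrho^t/2$ for all $t\ge2$. The bound on $m_t$ gives $\|X_t\|_{\rm op}\le2aq^{t-2}$, and Lemma F.1 gives $\|B_t-I\|\le\varrho^t$. $\square$

*Remark.* For $\beta=0$, the matrix in (26) has the eigenvalue $-1/q$. The isotropic solution is then linearly unstable, so its stability is due to the moving average.
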